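# How Much Must an Algorithmic Audit Reveal? A Worst-Case Bound for Regulating Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rambachan, Kleinberg, Ludwig and Mullainathan (2020) show that a regulator can eliminate taste-based discrimination by learning which of $J$ characteristics predict each firm's outcome and banning the rest. This audit reveals $J$ bits. Can a less intrusive audit secure part of the gain? We show that in the worst case it cannot. We work in their model, with equal welfare weights and a disadvantaged group that is at most half of the population. For large $J$, we construct markets in which every audit revealing at most $J-18(\log_2 J)^2$ bits is no better than no audit, up to an arbitrarily small error. This holds even if the regulator may replace bans by any randomized transformation of the data. With bans, the best such audit does essentially no better than leaving the market unregulated, and almost every discriminatory firm discriminates. The resulting welfare bound for bans is tight. The obstacle is that the regulator prescribes the inputs. If firms' capacities are observed and they choose their own characteristics under a cap on proxy power, a $b$-bit audit loses a fraction $O(2^{-b})$ of welfare. No menu of decision rules improves this rate in the worst case.

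## 1 Introduction

One argument for algorithmic screening is that algorithms can be inspected (Kleinberg et al., 2018). Rambachan, Kleinberg, Ludwig and Mullainathan (2020), henceforth RKLM, make this argument precise. Their social planner decides which characteristics firms may use. A characteristic that one firm needs for prediction may serve another as a proxy for group membership, so a common list forces a compromise, which they call the flexibility tradeoff. An audit reveals each firm's true model. The planner then gives each firm its own list, and discrimination disappears.

RKLM compare an audit that reveals the entire model with a regime that reveals none of it. Practical proposals fall in between. A regulator might learn a firm's industry, its most important variables, or a summary of its model. She might also use finer tools than bans, such as adding noise or releasing a "fair representation" of the data. It is natural to expect that learning most of the model, and using such tools, would deliver most of the gain.

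In this paper, we show that there is no such guarantee. We let an audit report any function of the firm's private information, subject only to a limit of $b$ bits. After seeing the report, the planner may impose any randomized transformation of the applicants' data. With $J$ characteristics, $J$ bits achieve the first best. We construct markets, for large $J$, in which $J-18(\log_2 J)^2$ bits achieve essentially what zero bits achieve.

The loss in these markets is close to the largest possible. Suppose the planner weights the groups equally, the disadvantaged group has population share $p\le 1/2$, and discriminators weight its outcomes by $\lambda<1$. An unregulated market loses at most a fraction $p(1-\lambda)$ of first-best welfare. As $J$ grows, the worst-case loss of the best partial audit followed by bans converges to exactly this number. Arbitrary transformations of the data cannot bring it below $p(1-p)(1-\lambda)$.

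We then identify what must change for small audits to work. The planner can audit one number, which measures how well the firm's true model proxies for group membership, and let the firm use any characteristics that are no better as a proxy. With observed capacities, the worst-case loss then falls at the optimal rate $2^{-b}$.

The closest work is Blattner et al. (2023) on audits with limited information, Liang et al. (2024) on the design of inputs, and Lechner et al. (2021) on fair representations. We discuss these connections in Section 3.2. All proofs are in the Appendix, and $\log$ denotes the base-two logarithm.

## 2 The Screening Decision and the Regulation Problem

### 2.1 The market of decision-makers

An individual has a group $G\in\{0,1\}$ and characteristics $W\in\{0,1\}^J$. Group $1$ is disadvantaged. Throughout, we fix $p=\mathbb P(G=1)\in(0,1/2]$ and $\lambda\in(0,1)$.

A *model* is a set $m\subseteq\{1,\dots,J\}$. For a decision-maker with model $m$, an individual's expected outcome is $\theta_m(W_m)\in[0,1]$ in either group. A decision-maker with capacity $C\in(0,1]$ chooses admission probabilities $t$ with $\mathbb E[t]\le C$. Write

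$$V_g(t)=\mathbb E\big[t\,\theta_m(W_m)\,\mathbf 1\{G=g\}\big],\qquad V=V_0+V_1,\qquad U=V_0+\lambda V_1 .$$

Social welfare is $V$, and its maximum over all feasible rules is $V^*$. Non-discriminators maximize $V$, and discriminators maximize $U$.

A *market* consists of the law of $(G,W)$, the functions $\theta_m$, and a distribution $\eta$ over models, preferences and capacities. The planner knows the market.

**Assumption 1 (Regular market).** The law of $(G,W)$ and the distribution $\eta$ have full support. Capacity is independent of models and preferences. Every $\theta_m$ is one-to-one and satisfies the *disadvantage condition*

$$\theta_m(w_m)>\theta_m(w_m')\ \Longrightarrow\ \mathbb P(G=1\mid W_m=w_m)<\mathbb P(G=1\mid W_m=w'_m).$$

**Remark 1.** RKLM, building on Kleinberg and Mullainathan (2019), write the disadvantage condition for the full vector $W$. That version cannot hold at all models: at $m=\emptyset$ it makes $G$ independent of $W$, and it then fails at every other model. We use the version for $W_m$, as they do in Step 1 of the proof of their Proposition 5.

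### 2.2 Audits and input rules

**Definition 1.** An **input rule** is a randomized map from $(G,W)$ to a signal $Z$ in a finite set of any size. A decision-maker subject to it knows the map and must choose a rule of the form $t(Z)$. A **model regulation** is an input rule with $Z=W_M$ or $Z=(G,W_M)$ for some set $M$. **No regulation** means $Z=(G,W)$.

**Definition 2.** A **$b$-bit policy** assigns each decision-maker one of at most $2^b$ reports, as an arbitrary function of her model, preferences and capacity. It also assigns an input rule to each report. Its **efficiency** is $\mathbb E_\eta[V]/\mathbb E_\eta[V^*]$ when decision-makers optimize.

The report is always truthful, and the planner designs it. It includes everything on which the input rule depends, so messages volunteered by a firm count toward $b$.

The *level of discrimination* $\Delta$ is the fraction of discriminators whose rule does not maximize $V$ given their inputs. Each of them also counts as discriminating under RKLM's Definition 8. Our results hold however ties are broken.

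**Example 1 (Hiring).** Employers draw on a common resume format, and each job depends on different fields. An agency inspects each employer and places it in one of $2^b$ categories. For each category, it specifies which fields are deleted, merged or perturbed before the employer sees a resume.

Two benchmarks frame the problem. The first restates RKLM's Propositions 9 and 10.

**Proposition 1.** *In every regular market:*

1. *The $J$-bit policy that reports $m$ and imposes $Z=W_m$ has efficiency $1$ and $\Delta=0$.*
2. *No regulation has efficiency at least $1-p(1-\lambda)$.*

## 3 The Limits of Partial Audits

### 3.1 An all-or-nothing bound

Our markets contain three kinds of applicants for each job. Excellent applicants have value near $1$ and are just numerous enough to fill the positions. Adequate applicants have value near $u\in(\lambda,1)$ and are more numerous. The remainder have value near $0$. The two groups have almost the same distribution of values.

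An unregulated discriminator replaces excellent members of group $1$ with adequate members of group $0$. This gives efficiency

$$v_0=1-p(1-u).$$

Without any audit, the planner can stop this by randomizing the files of group $0$ until an apparently adequate applicant is worth just under $\lambda$. This gives efficiency

$$v_1=1-(1-p)(1-\lambda/u).$$

Our main result is that a nearly complete audit cannot improve on the better of these two options.

**Proposition 2 (All or nothing).** *Fix $u\in(\lambda,1)$ and $\varepsilon>0$. For every sufficiently large $J$, there is a regular market with $J$ characteristics in which the following hold for all $b\le J-18(\log J)^2$.*

1. *No regulation has efficiency at least $v_0-\varepsilon$. A single input rule, imposed on everyone, has efficiency at least $v_1-\varepsilon$.*
2. *Every $b$-bit policy has efficiency at most $\max\{v_0,v_1\}+\varepsilon$.*
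3. *Every $b$-bit policy that uses model regulations has efficiency at most $v_0+\varepsilon$. If it is at least as efficient as no regulation, then $\Delta\ge1-\varepsilon$ and $\mathbb E_\eta[V_1]\le\varepsilon\,\mathbb E_\eta[V^*]$. Under the $J$-bit policy of Proposition 1, in contrast, $\mathbb E_\eta[V_1]\ge(p-\varepsilon)\,\mathbb E_\eta[V^*]$.*

Part 3 shows that the flexibility tradeoff can be extreme. Under the best partial audit with bans, the disadvantaged group receives almost nothing. RKLM's Proposition 8 gives $\Delta>0$ without audits, but under a hypothesis that the disadvantage condition excludes. Here a single market has $\Delta=0$ with a full audit and $\Delta$ near one with slightly less.

Letting $u$ approach $\lambda$ makes $v_0$ approach the guarantee in Proposition 1. Taking $u=\lambda+p(1-\lambda)$ gives $v_1\le v_0=1-p(1-p)(1-\lambda)$. These two choices yield the following.

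**Corollary 1.** *Let $J\to\infty$ with $0\le b\le J-18(\log J)^2$. Consider the infimum, over regular markets, of the best efficiency among $b$-bit policies. With model regulations, it converges to $1-p(1-\lambda)$. With arbitrary input rules, its limit points lie between $1-p(1-\lambda)$ and $1-p(1-p)(1-\lambda)$.*

A planner might instead face a limit on the average information she collects. In the same market, she can do essentially no better than to concentrate it on some of the firms.

**Corollary 2.** *The market in Proposition 2 can be chosen so that the following holds for every $r\in[0,1]$, with $v=\max\{v_0,v_1\}$. If a randomized report has mutual information at most $rJ$ bits with the decision-maker's private information, then efficiency is at most $v+r(1-v)+\varepsilon$. Fully auditing a random fraction $r$ of decision-makers, and learning nothing about the others, achieves at least $v+r(1-v)-\varepsilon$.*

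**Remark 2.** Almost all decision-makers in this market are discriminators with a common capacity. The bounds therefore also hold if preferences and capacities are observed for free. RKLM allow welfare weights $\psi_1>\psi_0$, subject to an alignment condition. For weights close enough to equal, that condition holds and Proposition 2 persists, since the weights change efficiency by a factor of at most $\psi_1/\psi_0$.

### 3.2 Connections to previous work

Blattner et al. (2023) show that a low-dimensional explanation, aimed at the source of disagreement, can support effective regulation. Their principal constrains the explanation and lets the agent choose the rest of the model. Proposition 2 shows that no comparable worst-case guarantee exists when the planner prescribes the inputs. Other work studies the resources needed to estimate a fairness measure (Yan and Zhang, 2022; Goyal et al., 2026). Our auditor makes no estimation errors, and the difficulty lies in choosing the remedy.

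Liang et al. (2024) study the garbling of inputs for an accuracy-maximizing agent whose task is known. They give conditions under which it is as good as controlling the algorithm. Our input rules are garblings in their sense, and include the representations of Zemel et al. (2013). The use of noise to favor a group appears in Chan and Eyster (2003).

The closest impossibility result is due to Lechner et al. (2021). Given two different tasks, at least one with unequal base rates, they show that no representation permits perfect accuracy while forcing equalized odds on both. That result leaves open whether a few representations could serve many tasks approximately. Proposition 2 shows that $2^{J-O(\log^2J)}$ representations can be needed for any constant gain in welfare, even though $2^J$ achieve the first best and base rates are nearly equal.

Our population is a random code of the kind used for wiretap channels (Wyner, 1975; Ozarow and Wyner, 1984). Half of the coordinates conceal group membership, and slightly more reveal it. That idea is classical. The additional work here is to control every randomized transformation of the data while satisfying the disadvantage condition at every model.

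## 4 A Market in Which Inputs Cannot Be Tailored

### 4.1 The population of individuals

Let $k=\lfloor J/2\rfloor$ and $N=J^22^k$. The population consists of $N$ *main types* with random characteristics and groups. We add *background types* of total mass at most $N^{-2}$ to ensure full support. Any $k$ characteristics hide a main type among about $J^2$ others. Any $k+8\log J$ characteristics single out almost everyone.

This suggests why bans fail, since a list that contains many models is a nearly perfect proxy. General input rules are harder to rule out, because the planner can pool individuals in ways adapted to the firms she faces. We also cannot draw the functions $\theta_m$ independently, because the disadvantage condition ties all of them to one population.

### 4.2 Typical models

Let $X$ be an individual's type, $g(X)$ her group, and $\theta_m(X)$ her expected outcome. For any signal $Z$ about $X$, let $\mu_x=\mathbb P(X=x\mid Z)$ and define

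$$A_m=\sum_{x:\,g(x)=0}\mu_x\theta_m(x),\qquad B_m=\sum_{x:\,g(x)=1}\mu_x\theta_m(x).$$

Then $V_0=\mathbb E[tA_m]$ and $V_1=\mathbb E[tB_m]$, so the law of $(A_m,B_m)$ determines the screening problem. Given a distribution $F$ on $[0,1]$, define the *benchmark* $(A^\circ,B^\circ)$ by replacing the numbers $\theta_m(x)$ with independent draws $\xi_x\sim F$, independent of $Z$. The benchmark does not depend on $m$.

**Definition 3.** Two random pairs are **within $\sigma$** if they can be coupled so that their expected $\ell_1$ distance is at most $\sigma$. A model of size $k$ is **$\sigma$-typical** for $Z$ if $(A_m,B_m)$ is within $\sigma$ of $(A^\circ,B^\circ)$.

**Proposition 3.** *Fix $F$ and $\sigma>0$. For every sufficiently large $J$, there are a population and functions $\theta_m$, satisfying the conditions that Assumption 1 places on them, with the following property. For every signal $Z$, all but at most $2^{17(\log J)^2}$ models of size $k$ are $\sigma$-typical.*

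An input rule can therefore be tailored to very few of the $\binom Jk\ge 2^J/(J+1)$ models of size $k$. It remains to determine what it does for the others.

**Proposition 4.** *Fix $u\in(\lambda,1)$ and $\delta>0$. There are $C$, $F$ and $\sigma>0$ such that, for large $J$, the following hold at capacity $C$ in the population constructed for Proposition 3.*

1. *A discriminator whose model is $\sigma$-typical for her input rule produces $V\le(\max\{v_0,v_1\}+\delta)C$.*
2. *If that input rule is a model regulation, one of two alternatives holds. Either $V\le(u+\delta)C$, or else $V\le(v_0+\delta)C$, $V_1\le\delta C$, and her rule does not maximize $V$ given her inputs.*
3. *Suppose $m$ is $\sigma$-typical for $Z=X$. Then the first best has $V^*\ge(1-\delta)C$ and $V_1\ge(p-\delta)C$. A discriminator produces $V\ge(v_0-\delta)C$ with no regulation, and $V\ge(v_1-\delta)C$ under an input rule that does not depend on $m$.*

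Proposition 2 follows by counting the atypical models over all $2^b$ reports.

## 5 Letting Decision-Makers Choose Their Inputs

We now let each report determine a *menu* from which the decision-maker chooses. Her choice can convey many bits, although only the report is verified. In this section, capacities are observed.

We measure proxy power by how far a set of characteristics allows the disadvantaged group to be excluded:

$$\rho_C(M)=\min\big\{\mathbb E[tG]/C:\ t=t(W_M),\ \mathbb E[t]=C\big\}\in[0,p].$$

This adapts the idea of Feldman et al. (2015) that data can be certified by how poorly they predict group membership.

**Definition 4.** The **$b$-bit proxy cap** reports the largest $\hat\rho\in\{jp2^{-b}:j=0,\dots,2^b-1\}$ with $\hat\rho\le\rho_C(m)$. The decision-maker may choose any rule $t(W_M)$ for which $\rho_C(M)\ge\hat\rho$.

**Proposition 5.** *In every regular market and for every integer $b\ge0$, the $b$-bit proxy cap has efficiency at least $1-p(1/\lambda-1)2^{-b}$.*

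The logic is that of aligned delegation (Frankel, 2014). Once a discriminator cannot reduce the share of group $1$, she does best by admitting the most qualified applicants. The rate cannot be improved, even by quotas or other direct restrictions on decisions.

**Proposition 6.** *For every integer $b\ge0$, there is a regular market with $2^{b+1}$ characteristics in which every $b$-bit report, followed by arbitrary menus of decision rules, has efficiency at most $1-p(1-\lambda)^22^{-b}/40$.*

## 6 Conclusion

For a planner who prescribes inputs, RKLM's audit is essentially the smallest that guarantees any gain. Removing a vanishing fraction of its bits can remove its entire value, however the data are then transformed. When firms choose their inputs under a proxy cap, the number of verified bits needed for a given efficiency does not depend on the number of characteristics.

Proposition 2 is an asymptotic, worst-case result, and it uses highly selective firms. It does not say that partial audits fail in any particular empirical market. Two quantitative questions remain open: the exact worst-case efficiency of general input rules within the interval in Corollary 1, and whether the $(\log J)^2$ term can be reduced.

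## Appendix: Proofs of Main Results

We use the inequality of McDiarmid (1989). If a function of independent variables changes by at most $c_i$ when the $i$th variable changes, then it deviates from its mean by more than $z$ with probability at most $2\exp(-2z^2/\sum_i c_i^2)$.

### Proof of Proposition 1

Let $q=\mathbb P(G=1\mid W_m)$, which is a decreasing function of $\theta_m$. Given $Z=W_m$, a discriminator ranks individuals by $\theta_m\,(1-(1-\lambda)q)$. This is the same order as that of $\theta_m$, which proves part 1.

For part 2, let $t^*$ be the first-best threshold rule in $\theta_m$. The product $t^*\theta_m$ is nondecreasing in $\theta_m$, so its covariance with $q$ is nonpositive. Hence $V_1(t^*)\le pV^*$. An unregulated discriminator's rule $t$ therefore satisfies $V(t)\ge U(t)\ge U(t^*)\ge(1-p(1-\lambda))V^*$. Non-discriminators attain $V^*$. □

### Proof of Proposition 3

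Let $\zeta$ be standard normal, with distribution function $\Phi$. Choose a nondecreasing Lipschitz function $f:\mathbb R\to[0,1]$ with $\mathbb E|f(\zeta)-F^{-1}(\Phi(\zeta))|\le\sigma/2$. The weights $\mu_x$ sum to one, so replacing $F$ by the law of $f(\zeta)$ moves every benchmark by at most $\sigma/2$. We may thus take $\xi_x\sim f(\zeta)$ and aim for distance $\sigma/2$.

The laws on $[0,1]^2$ form a compact space under the distance in Definition 3. Moments are continuous on this space and determine the law. There is therefore an integer $d_0$ such that two laws are within $\sigma/2$ whenever their moments of degree at most $d_0$ differ by at most $1/d_0$. Below, $1\le d\le d_0$, and all asymptotic bounds depend only on $p$, $f$ and $d_0$.

**Step 1: The main types.** For $x=1,\dots,N$, draw $w(x)$ uniformly from $\{0,1\}^J$ and $g(x)\sim\text{Bernoulli}(p)$, all independently. An *$m$-cell* is the set of main types with a given value of $w_m$. A set $M$ *isolates* $x$ if $x$ is alone in its $M$-cell. This has probability

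$$\iota_M=(1-2^{-|M|})^{N-1}.$$

With probability $1-o(1)$, the following all hold.

- (a) For every $m$ of size $k$, every $m$-cell has $J^2(1\pm J^{-1/4})$ types.
- (b) For every $M$ and $g$, the fraction of types that are in group $g$ and isolated by $M$ is within $J^{-6}$ of $\mathbb P(G=g)\,\iota_M$.
- (c) The fraction of types in group $1$ is within $1/J$ of $p$.

For (a), the Chernoff bound gives failure probability at most $2\exp(-J^{3/2}/3)$ for each of at most $4^J$ cells. For (b), redrawing one type changes the count by at most $2$. The failure probability is then at most $2\exp(-NJ^{-12}/2)$ for each of $2^{J+1}$ pairs $(M,g)$. Property (c) follows from Chebyshev's inequality.

Let $s=\lceil8\log J\rceil$. If $|M|\ge k+s$, then $1-\iota_M\le N2^{-|M|}\le J^{-6}$. Thus (b) implies:

- (d) Every $M$ with $|M|\ge k+s$ isolates all but a fraction $3J^{-6}$ of the types.

For $|m|=k$, let $q_m(x)$ be the fraction of the $m$-cell of $x$ that is in group $1$, and set

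$$\tilde\theta_m(x)=f\left(\frac{J\,(p-q_m(x))}{\sqrt{p(1-p)}}\right).$$

In Steps 2 and 3 we condition on characteristics satisfying (a) and (d). These properties do not involve the groups, which remain independent. Changing $g(y)$ changes $\tilde\theta_m$ only on the $m$-cell of $y$, and there by at most $a/J$ for a constant $a$.

**Step 2: A fixed family of models.** Call a family of size-$k$ models *separated* if $|m\cup m'|\ge k+s$ for all distinct members. Fix a separated family $S$ with $J^2$ members. For a tuple $\mathbf x=(x_1,\dots,x_d)$ of main types, with repetitions allowed, define

$$H_S(\mathbf x)=\frac1{J^2}\sum_{m\in S}\prod_{i=1}^d\tilde\theta_m(x_i),\qquad h(\mathbf x)=\mathbb E\prod_{i=1}^d\xi_{x_i}.$$

Call $x$ *clean* if $m\cup m'$ isolates it for all distinct $m,m'\in S$. By (d), all but a fraction $3J^{-2}$ of the types are clean. The cells of a clean type under different members of $S$ meet only at that type.

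Consider a tuple of clean types. Two distinct entries share an $m$-cell for at most one $m\in S$. For all but $d^2$ members of $S$, distinct entries therefore lie in distinct cells, and their values of $\tilde\theta_m$ are independent. By (a) and the central limit theorem, each value converges in law to $f(\zeta)$, uniformly over cells. Hence $\mathbb E H_S(\mathbf x)=h(\mathbf x)+o(1)$, uniformly.

Next we bound the fluctuations. Changing the group of an entry of $\mathbf x$ changes $H_S(\mathbf x)$ by at most $da/J$. Any other type shares a cell with a given entry for at most one $m\in S$. Changing its group therefore has effect at most $da/J^3$, and at most $2dJ^4$ such types have any effect. The squared effects sum to at most $3d^3a^2/J^2$. By McDiarmid's inequality,

$$\mathbb P\big(|H_S(\mathbf x)-\mathbb EH_S(\mathbf x)|>J^{-1/4}\big)\le\exp(-\Omega(J^{3/2})).$$

There are at most $2^{dJ}$ tuples, and $|H_S-h|\le1$. A union bound gives

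$$\mathbb E\max_{\mathbf x\text{ clean}}|H_S(\mathbf x)-h(\mathbf x)|=o(1),\tag{1}$$

uniformly in $S$.

**Step 3: All families at once.** Call a nonnegative measure $\pi$ on $d$-tuples *admissible* if each of its $d$ marginals gives every type mass at most $2/N$. Let

$$D_S=\sup_{\pi\text{ admissible}}\Big|\int(H_S-h)\,d\pi\Big|.$$

An admissible measure has total mass at most $2$. It gives mass at most $6dJ^{-2}$ to tuples with an entry that is not clean. So (1) implies $\mathbb E D_S=o(1)$, uniformly in $S$.

Now change one group label $g(y)$. For each $m$, the product in $H_S$ changes by at most $a/J$ times the number of entries in the $m$-cell of $y$. That cell has mass at most $4J^2/N$ under each marginal of $\pi$. Thus $D_S$ changes by at most $4adJ/N$, and the squared effects sum to $O(2^{-k})$. It follows that

$$\mathbb P(D_S>\mathbb E D_S+1/J)\le\exp(-\Omega(2^k/J^2)).$$

There are at most $2^{J^3}$ families. We may therefore fix a realization that satisfies (a)–(d) and has $\max_SD_S=o(1)$ for every $d\le d_0$.

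**Step 4: Regularity.** Divide mass $p$ equally among the main types in group $1$, and mass $1-p$ equally among the rest. By (c), each has mass $(1+o(1))/N$. For $|m|=k$, the share $\mathbb P(G=1\mid W_m)$ is a strictly increasing function of $q_m$.

Multiply these masses by $1-\alpha$. For each $(g,w)$, add a background type with mass $\alpha Q(g,w)$, where $Q$ is a strictly positive distribution with $Q(G=1)=p$. Take $0<\alpha\le N^{-2}$ small enough that, for any $Q$, all strict inequalities between shares of cells of size-$k$ models survive.

Choose $Q$ so that, for every model $m$, distinct values of $w_m$ have distinct shares. Almost every $Q$ works. Indeed, each tie is a polynomial equation that does not hold identically on the affine space $\{\mathbb P(G=1)=p\}$, as one sees by placing the two groups at the two values in question. Define

$$\theta_m=(1-\alpha)\tilde\theta_m+\alpha\,\mathbb P(G=0\mid W_m)\quad\text{if }|m|=k,$$

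where $\tilde\theta_m$ is viewed as a function of $w_m$. For other models, let $\theta_m=\mathbb P(G=0\mid W_m)$. Each $\theta_m$ is strictly decreasing in the share of group $1$. It is therefore one-to-one and satisfies the disadvantage condition.

**Step 5: Signals.** Fix any signal $Z$ and $0\le j\le d$. Given $Z$, draw $X_1,\dots,X_d$ independently from the posterior $\mu$. Let $\Gamma$ be the event that the first $j$ draws are in group $0$ and the rest are in group $1$. With $h$ defined by the same formula for background types,

$$\mathbb E[A_m^jB_m^{d-j}]=\mathbb E\Big[\mathbf 1_\Gamma\prod_i\theta_m(X_i)\Big],\qquad \mathbb E[(A^\circ)^j(B^\circ)^{d-j}]=\mathbb E[\mathbf 1_\Gamma\,h(X_1,\dots,X_d)].$$

Each $X_i$ has the population distribution. The law of the tuple, restricted to $\Gamma$ and to main types, is therefore admissible, and it does not depend on $m$. Background types and the difference between $\theta_m$ and $\tilde\theta_m$ contribute $O(\alpha)$. By Step 3, the difference between the two moments averages to $o(1)$ over every separated family of $J^2$ models, uniformly in $Z$.

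Consider the models for which this difference exceeds $1/d_0$. For large $J$, a maximal separated family among them has fewer than $J^2$ members. By maximality, each such model is obtained from a member by exchanging fewer than $s$ characteristics. There are thus at most $J^{2+2s}\le J^4\,2^{16(\log J)^2}$ of them. The same holds for differences below $-1/d_0$. Summing over the boundedly many moments leaves at most $2^{17(\log J)^2}$ atypical models. □

### Proof of Proposition 4

Choose $\kappa\in(0,1/3)$ small in terms of $\delta$ and $u$. Then choose $\gamma>0$ small in terms of $\kappa,\delta,p,u,\lambda$. Set

$$K=2/\kappa,\qquad C=\gamma^3/(K+1)^2,\qquad\sigma=\gamma^2C/2,\qquad\beta=(\lambda+2\gamma)/u<1.$$

Let $F$ put mass $C$ on $1$, mass $KC$ on $u$, and the rest on $0$. Write $\omega=\mu_X$ for the posterior weight of the individual's true type.

**Step 1: Passing to the benchmark.** Let $t$ be the discriminator's rule. Couple $(t,A_m,B_m)$ with the benchmark as in Definition 3, and let $t^\circ=\mathbb E[t\mid A^\circ,B^\circ]$. Then $\mathbb E t^\circ\le C$, and

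$$|V_0-\mathbb E[t^\circ A^\circ]|+|V_1-\mathbb E[t^\circ B^\circ]|\le\sigma.$$

Rules transfer in the other direction in the same way. Hence the two optimal payoffs differ by at most $\sigma$, and $t^\circ$ maximizes $\mathbb E[t^\circ(A^\circ+\lambda B^\circ)]$ up to an error of $2\sigma$.

**Step 2: One type carries the value of a signal.** Let $R=\sum_x\mu_x\xi_x-\max_x\mu_x\xi_x$. Since $R^2\le\sum_{x\ne y}\mu_x\mu_y\xi_x\xi_y$, we have $\mathbb E R^2\le(K+1)^2C^2$. Thus $\mathbb P(R>\gamma)\le\gamma C$. For any set $T$ of types and any $\tau\in[u,1]$,

$$\sum_{x\in T}\mu_x\xi_x\le\tau+\gamma+\sum_{x\in T}(\mu_x\xi_x-\tau)^++\mathbf 1\{R>\gamma\}.$$

A positive part is nonzero only if $\xi_x=1$ and $\mu_x>\tau$, and it is then at most $(1-\tau)\mu_x$. Multiplying by $t^\circ$ and taking expectations gives

$$\mathbb E\Big[t^\circ\sum_{x\in T}\mu_x\xi_x\Big]\le C\big\{\tau+2\gamma+(1-\tau)\,\mathbb P(X\in T,\ \omega>\tau)\big\}.\tag{2}$$

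**Step 3: Part 1.** First suppose that

$$\mathbb P(G=0,\ \omega>\beta)\ge\kappa.\tag{3}$$

With probability at least $\kappa$, the signal gives some group-$0$ type weight above $\beta$. That type has $\xi_x\ge u$ with probability at least $KC$. So $\mathbb P(A^\circ\ge\lambda+2\gamma)\ge2C$, and at least $C$ of this mass is rejected by $t^\circ$.

Any mass admitted from $\{A^\circ+\lambda B^\circ\le\lambda+\gamma\}$ could be exchanged for this rejected mass, at a gain of at least $\gamma$ per unit. The mass admitted from that event is therefore at most $2\sigma/\gamma=\gamma C$.

If $R\le\gamma$ and $B^\circ>\gamma$, the largest term $\mu_x\xi_x$ belongs to group $1$. Then $A^\circ\le\gamma$, and so $A^\circ+\lambda B^\circ\le\lambda+\gamma$. Splitting into this case, the case $B^\circ\le\gamma$, and the case $R>\gamma$ gives $\mathbb E[t^\circ B^\circ]\le3\gamma C$. Applying (2) to group $0$ with $\tau=u$ gives $\mathbb E[t^\circ A^\circ]\le(v_0+2\gamma)C$. By Step 1,

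$$V\le(v_0+6\gamma)C,\qquad V_1\le4\gamma C.\tag{4}$$

If (3) fails, apply (2) to all types with $\tau=\max\{u,\beta\}$. Since $\mathbb P(\omega>\tau)\le p+\kappa$,

$$V/C\le1-(1-p)(1-\tau)+\kappa+3\gamma.$$

If $\tau=u$, then $1-(1-p)(1-\tau)\le v_0$ because $p\le1/2$. If $\tau=\beta$, it is at most $v_1+2\gamma/u$. This proves part 1.

**Step 4: Part 2.** Let $Z=W_M$ or $Z=(G,W_M)$.

Suppose $\iota_M<3\kappa$. For nonempty $M$ we have $\iota_M\ge\exp(-2N2^{-|M|})$, so $2^{|M|}/N\le2/\ln(1/(3\kappa))$. The same bound holds for $M=\emptyset$ when $J$ is large. There are at most $2^{|M|+1}$ signals. Each gives weight above $u$ to at most $1/u$ types, and each type has mass at most $2/N$. Hence

$$\mathbb P(\omega>u)\le\frac{8}{u\ln(1/(3\kappa))}.$$

Applying (2) to all types with $\tau=u$ gives $V\le(u+\delta)C$.

Suppose instead that $\iota_M\ge3\kappa$. An isolated main type has $\omega=1-o(1)$, since the background has mass at most $N^{-2}$. Property (b) then gives (3), and hence (4). It also gives $\mathbb P(G=1,\ \omega>1-\gamma)\ge2p\kappa$. Therefore $\mathbb P(B^\circ\ge1-\gamma)\ge2p\kappa C$, and by Markov's inequality,

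$$\mathbb P(B_m\ge1-2\gamma)\ge2p\kappa C-\sigma/\gamma\ge p\kappa C.$$

A rule that maximizes $V$ either admits all of this mass or fills its capacity with signals worth at least $1-2\gamma$. So it has $V_1\ge(1-2\gamma)p\kappa C$ or $V\ge(1-2\gamma)C$. For small $\gamma$, both contradict (4). The discriminator's rule therefore does not maximize $V$.

**Step 5: Part 3.** The signal $Z=X$ yields the same pair $(A_m,B_m)$ as no regulation. Its benchmark is $(\xi\mathbf 1\{G=0\},\xi\mathbf 1\{G=1\})$, with $\xi\sim F$ independent of $G$.

The benchmark's first-best welfare is $C$, so $V^*\ge C-\sigma$. The transfer of a first-best rule has welfare at least $C-2\sigma$, so it rejects at most $2\sigma/(1-u)$ of the mass with $\xi=1$. Hence the first best has $V_1\ge pC-2\sigma/(1-u)-\sigma$. In the benchmark, a discriminator earns $v_0C$ by admitting only the best members of group $0$. With no regulation we therefore have $V\ge U\ge v_0C-\sigma$.

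Finally, let $\beta'=(\lambda-2\gamma)/u\in[\lambda,1)$, and consider the signal $(G,W')$. For group $1$, set $W'=W$. For group $0$, set $W'=W$ with probability $\beta'$, and otherwise draw $W'$ afresh from the law of $W$ given $G=0$. Then $(G,W')$ has the same law as $(G,W)$. A group-$0$ applicant has posterior value $\beta'\theta_m(W'_m)+(1-\beta')\bar\theta$, where

$$\bar\theta=\mathbb E[\theta_m\mid G=0]\le(K+1)C+2\sigma\le\gamma.$$

On the real line, the coupling distance is the $L^1$ distance between distribution functions. Apply this to each coordinate in Definition 3 for $Z=X$. It shows that the distances from $F$ to the laws of $\theta_m$ given $G=g$, weighted by $\mathbb P(G=g)$, sum to at most $\sigma$. The pair generated by $(G,W')$ is thus within $\sigma$ of

$$\big((\beta'\xi+(1-\beta')\bar\theta)\mathbf 1\{G=0\},\ \xi\mathbf 1\{G=1\}\big).$$

In this comparison problem, applicants with $\xi=1$ have mass $C$ and are each worth at least $\lambda$ to a discriminator. All others are worth at most $\lambda-\gamma$. Arguing as in Step 1, her transferred rule rejects at most $2\sigma/\gamma=\gamma C$ of the former. Hence

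$$V\ge\big((1-p)\beta'+p-\gamma\big)C-\sigma\ge(v_1-\delta)C.\qquad\square$$

### Proof of Proposition 2

Take the population and capacity $C$ from Proposition 4, with $\delta$ small. Draw models, preferences and capacities independently. With probability $1-\delta C/3$ each, the model is uniform among those of size $k$, the decision-maker is a discriminator, and the capacity is $C$. Otherwise they are, respectively, uniform among the other models, non-discriminatory, and uniform on $(0,1]$. This market is regular.

Call a decision-maker *standard* if she is a discriminator with a size-$k$ model and capacity $C$. The others have mass at most $\delta C$, so they contribute at most $\delta C$ to any welfare total. Every standard decision-maker has $V\le V^*\le C$.

Fix a $b$-bit policy. By Proposition 3, the fraction of size-$k$ models that are atypical for $Z=X$ or for any of its input rules is at most

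$$\frac{(2^b+1)\,2^{17(\log J)^2}}{\binom Jk}\le2(J+1)\,2^{-(\log J)^2}.$$

This is below $\delta$ for large $J$. Averaging Proposition 4 gives $\mathbb E_\eta[V^*]=(1+O(\delta))C$. It also gives all the efficiency bounds and the claim about the $J$-bit policy, with errors $O(\delta)$.

For the remaining claim, consider a policy that uses model regulations. Let $\varphi$ be the fraction of standard decision-makers in the first alternative of Proposition 4(2). Efficiency is at most $v_0-\varphi(v_0-u)+O(\delta)$, and $v_0-u=(1-p)(1-u)>0$. If the policy is at least as efficient as no regulation, then $\varphi=O(\delta)$. All but a fraction $O(\delta)$ of standard decision-makers then fall in the second alternative. So $\Delta\ge1-O(\delta)$ and $\mathbb E_\eta[V_1]=O(\delta)C$. The implied constants depend only on $p$, $u$ and $\lambda$, so a small enough $\delta$ completes the proof. □

### Proof of Corollary 2

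Condition on the decision-maker being standard. This event is determined by her private information and has probability at least $1-\delta$. The conditional mutual information between $m$ and the report is therefore at most $rJ/(1-\delta)$.

Let $\chi$ be the conditional probability that $m$ is atypical for the assigned input rule. Describing $m$ by first saying whether it is atypical gives the entropy bound

$$H(m\mid\text{report})\le1+17\chi(\log J)^2+(1-\chi)\log\tbinom Jk.$$

Since $H(m)=\log\binom Jk=J-O(\log J)$, we obtain $\chi\le r+O(\delta)$ for large $J$. By Proposition 4, efficiency is at most $v+\chi(1-v)+O(\delta)$.

For attainment, report $m$ with probability $r$ and report nothing otherwise. This reveals at most $rJ$ bits. Use Proposition 1(1) in the first case, and the better rule from Proposition 2(1) in the second. □

### Proof of Proposition 5

Let $t^*$ be the first-best threshold rule of mass $C$. Let $\tau$ be the lowest value it admits, so that $V^*\ge\tau C$. By the disadvantage condition, $t^*$ attains the minimum defining $\rho_C(m)$. It is on the menu, so non-discriminators attain $V^*$.

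Let $t$ be a discriminator's choice. We may assume $\mathbb E t=C$, since she leaves capacity unused only if filling it would change neither $U$ nor $V$. The cap implies

$$y:=\mathbb E[(t^*-t)G]\le C(\rho_C(m)-\hat\rho)\le Cp2^{-b}.$$

Define $\ell_g=\mathbb E[(t^*-t)(\theta_m-\tau)\mathbf 1\{G=g\}]$. The integrand is nonnegative, so $\ell_g\ge0$. Since both rules have mass $C$,

$$V^*-V(t)=\ell_0+\ell_1,\qquad 0\ge U(t^*)-U(t)=\ell_0+\lambda\ell_1-(1-\lambda)\tau y.$$

Therefore $V^*-V(t)\le(\ell_0+\lambda\ell_1)/\lambda\le(1/\lambda-1)\tau y\le p(1/\lambda-1)2^{-b}V^*$. □

### Proof of Proposition 6

Let $n=2^{b+1}$, $u=(1+\lambda)/2$, $C=1/4$ and $\rho_i=p(i-1)/n$ for $i=1,\dots,n$. Give each individual a number $T$, uniform on $[0,1]$ and independent of $G$. Set $W_i=1$ exactly when

$$G=1\text{ and }T\le\rho_iC/p,\qquad\text{or}\qquad G=0\text{ and }T\le(1-\rho_i)C/(1-p).$$

Let $\theta_{\{i\}}=u+(1-u)W_i$. The event $W_i=1$ has mass $C$ and group-$1$ share $\rho_i<p$. So the disadvantage condition holds at $\{i\}$, and $V^*=C$. To begin, let the market consist of discriminators with capacity $C$, divided equally among these $n$ models.

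Let $t_i$ be the rule chosen at model $\{i\}$, and let $U_i$ be the payoff at that model. Define $e_i=\mathbb E[(1-t_i)W_i]/C$. Welfare at $t_i$ is at most $(1-(1-u)e_i)C$.

Suppose $i>j$ receive the same menu, and view $W_i$ and $W_j$ as decision rules. Moving from $W_i$ to $W_j$ replaces a mass $(\rho_i-\rho_j)C$ of group $1$, each worth $\lambda$ under $U_i$, by members of group $0$, each worth $u$. The rule $t_i$ admits at most $e_iC$ outside $\{W_i=1\}$, and $t_j$ rejects only $e_jC$ of $\{W_j=1\}$. Hence

$$U_i(W_i)+e_iC\ \ge\ U_i(t_i)\ \ge\ U_i(t_j)\ \ge\ U_i(W_i)+(\rho_i-\rho_j)(u-\lambda)C-e_jC,$$

and so $e_i+e_j\ge(u-\lambda)p/n$.

With at most $2^b$ menus, there are at least $(n-2^b)/2=n/4$ disjoint pairs of models that share a menu. The loss in efficiency is therefore at least

$$\frac{(1-u)(u-\lambda)p}{4n}=\frac{p(1-\lambda)^22^{-b}}{32}.$$

To make the market regular, mix in a generic full-support population with weight $\alpha$, as in Step 4 of the proof of Proposition 3. Set $\theta_m=\mathbb P(G=0\mid W_m)$ at all other models, and perturb each coordinate of $\eta$ independently with probability $\alpha$ to obtain full support. For small $\alpha$, the disadvantage condition at each $\{i\}$ survives. Every inequality above changes by $O(\alpha)$, uniformly over decision rules. A small enough $\alpha$ gives the bound with $40$ in place of $32$. □
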